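# Sharp Estimates for Greedy Reduced Basis Algorithms with Inexact Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm of the reduced basis method approximates a compact set $\mathcal F$ in a Hilbert space by the span of selected elements, the snapshots. Its usual convergence theory requires these to be exact, or as accurate as the final result. This paper asks what happens when each computed snapshot only improves on its best approximation from the current space by a fixed factor $\delta\in(0,1)$. It is shown that the error after $n$ steps is at most $Cw_{n\ln(1/\delta)}(\mathcal F)$. Here $w_t$ is obtained from the Kolmogorov width by replacing a rank constraint with a determinant constraint, and $C$ depends only on $\delta$ and the weakness parameter. Conversely, if $\mathcal F^\perp$ is infinite dimensional, no selection rule can guarantee an error below $w_{n\ln(1/\delta)}(\mathcal F)$. Thus, in the worst case over the snapshot errors, greedy selection is optimal up to a constant for each such set and each $n$. This is false for exact snapshots.

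Polynomial rates of the Kolmogorov widths are preserved. Rates $e^{-an^\alpha}$ become $e^{-(c+o(1))n^{\alpha/(\alpha+1)}}$ in the worst case, with an explicit $c$. For symmetric coercive problems, the upper bounds cover an algorithm that computes no snapshots and only appends the largest residual. In general Banach spaces, by contrast, widths of order $n^{-\alpha}$ guarantee exactly the rate $(\ln n)^{-\alpha}$.

**Key Words:** Reduced basis, weak greedy algorithm, inexact snapshots, Kolmogorov widths, instance optimality, convergence rates.

**Mathematical Subject Classification:** 41A25, 41A46, 41A65, 65N15.

# 1 Introduction

## 1.1 Reduced bases and greedy selection

Many computations with parameter dependent PDEs require solving one equation for a large number of parameter values. A standard model is the family

$$A_\mu u_\mu=b_\mu,\qquad \mu\in D,\tag{1.1}$$

in a real separable Hilbert space $\mathcal H$. Here $D$ is compact, $A_\mu$ and $b_\mu\in\mathcal H$ depend continuously on $\mu$, and the operators $A_\mu$ are self-adjoint with $a_-I\le A_\mu\le a_+I$ for constants $0<a_-<a_+$. The reduced basis method solves (1.1) in a small space that approximates the whole solution set $\mathcal F=\{u_\mu:\mu\in D\}$.

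For any nonempty compact set $\mathcal F\subset\mathcal H$, such spaces can be built by the *weak greedy algorithm* with parameter $0<\gamma\le1$. Start with $V_0=\{0\}$. Given $V_n$, with orthogonal projector $P_n$, put

$$\sigma_n:=\sigma_n(\mathcal F):=\max_{f\in\mathcal F}\operatorname{dist}(f,V_n),$$

select $f_n\in\mathcal F$ such that

$$s_n:=\operatorname{dist}(f_n,V_n)\ge\gamma\sigma_n,\tag{1.2}$$

and add the snapshot $f_n$ to $V_n$. The customary benchmark is the Kolmogorov width

$$d_n:=d_n(\mathcal F):=\inf_{\dim Y\le n}\ \max_{f\in\mathcal F}\operatorname{dist}(f,Y).$$

Improving on [3], Binev, Cohen, Dahmen, DeVore, Petrova and Wojtaszczyk [2] proved that $\sigma_n\le 2^{n+1}d_n/\sqrt3$ when $\gamma=1$, and that the order $2^n$ is attained. They also showed that the best choice of $n$ snapshots has error at most $(n+1)d_n$; see [12] for a sharp version with oversampling. For a given set and a given $n$, greedy selection can therefore be exponentially worse than the best selection.

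Rates of decay behave better. By [2], polynomial rates pass from $d_n$ to $\sigma_n$, and $d_n=O(e^{-an^\alpha})$ implies

$$\sigma_n=O\big(e^{-cn^{\alpha/(\alpha+1)}}\big)\quad\text{for some }c>0.\tag{1.3}$$

The loss in the power of $n$ was removed by DeVore, Petrova and Wojtaszczyk [5], who proved

$$\sigma_{2n}\le\gamma^{-1}\sqrt{2d_0d_n}.\tag{1.4}$$

Li and Siegel [9] later obtained

$$\sigma_n\le C\sqrt n\,\varepsilon_n(\operatorname{co}\mathcal F),\tag{1.5}$$

where $\varepsilon_n(\operatorname{co}\mathcal F)$ is the infimum of the radii for which $2^n$ balls cover the symmetric convex hull of $\mathcal F$.

## 1.2 An inexact greedy algorithm

In practice one receives an approximation $\hat f_n$ in place of $f_n$. It is shown in [2, §3.3] that if $\|f_n-\hat f_n\|\le\varepsilon$ for all $n$, then the rates of [2] persist until the error reaches a multiple of $\varepsilon$. Parameter dependent tolerances, again tied to the final accuracy, are studied in [1]. These results ask for the very first snapshot to be computed to the final accuracy.

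An iterative solver started from the current reduced solution offers something much cheaper: with a fixed number of iterations, it reduces the current error by a fixed factor. This suggests the following *inexact greedy algorithm*. Select $f_n$ according to (1.2), accept any $\hat f_n\in\mathcal H$ with

$$\|f_n-\hat f_n\|\le\delta_n\operatorname{dist}(f_n,V_n),\qquad 0<\delta_n<1,\tag{1.6}$$

and set $V_{n+1}:=V_n+\operatorname{span}\{\hat f_n\}$. Earlier snapshots are never corrected, although an element may be selected again. From now on, $V_n$, $P_n$, $s_n$ and $\sigma_n$ refer to an arbitrary run of this algorithm. We write

$$\beta_j:=\sqrt{1-\delta_j^2},\qquad t_n:=\sum_{j=0}^{n-1}\ln\frac1{\delta_j}.$$

The main case is a constant tolerance $\delta_j=\delta$, which may be close to one. Then $t_n=n\ell$ with $\ell:=\ln(1/\delta)$.

How fast does this algorithm converge, and is greedy selection still a good strategy? The proofs of (1.4) and (1.5) do not apply. They rest on the triangular form of the snapshots in the Gram–Schmidt basis, which is lost under (1.6).

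## 1.3 A width defined by determinants

The answer involves a different benchmark. Let $\mathcal T$ be the set of operators $T$ on $\mathcal H$ such that $\|T\|\le1$ and $I-T$ has finite rank. Such an operator is the direct sum of a finite matrix and an identity, so it has a determinant. Define

$$w_t:=w_t(\mathcal F):=\inf\Big\{\max_{f\in\mathcal F}\|Tf\|:\ T\in\mathcal T,\ |\det T|\ge e^{-t}\Big\},\qquad t\ge0.\tag{1.7}$$

Replacing $T$ by $(T^*T)^{1/2}$ shows that it suffices to consider positive definite $T$. The Kolmogorov width has the parallel description

$$d_m=\inf\Big\{\max_{f\in\mathcal F}\|Tf\|:\ T\in\mathcal T,\ T\ge0,\ \operatorname{rank}(I-T)\le m\Big\},\tag{1.8}$$

because $\|Tf\|\ge\operatorname{dist}(f,\operatorname{range}(I-T))$, with equality for orthogonal projectors. Thus $d_m$ charges one unit for removing a direction, whereas $w_t$ charges $\ln(1/\tau)$ for shrinking it by the factor $\tau$.

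## 1.4 Results and organization of the paper

Our main result, Theorem 3.1, gives for a constant tolerance

$$\sigma_n(\mathcal F)\le C(\gamma,\delta)\,w_{n\ell}(\mathcal F)\tag{1.9}$$

for every compact set, every run and every $n$. Theorem 3.2 gives the converse when $\mathcal F^\perp$ is infinite dimensional: there is a solver obeying (1.6) for which *every* selection rule has error at least $w_{n\ell}(\mathcal F)$. For each such set, the worst case error of the algorithm is therefore determined up to a constant, and no other selection has an essentially better guarantee. No decay assumption and no additional steps are needed. Optimality refers here to the worst case over solvers; a particular solver may of course do better.

The two lemmas behind (1.9) are proved in §2. One of them is modelled on the flatness lemma [2, Lemma 2.2]. Both use log-determinant potentials, a device familiar from ellipsoidal rounding [7] and Gaussian process optimization [13]. In §3 we combine them, prove the converse, and show that the dependence of our constant on $\delta$ has the right order.

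In §4 we derive rates. The proof of [2, Lemma 2.2] does not use triangularity, so the polynomial rate and (1.3) could also be obtained for the inexact algorithm by repeating the arguments of [2]. We show in addition that, for this algorithm, the power $\alpha/(\alpha+1)$ in (1.3) cannot be improved, and we find the sharp threshold for $c$.

In §5 we apply the results to an algorithm for (1.1) that never solves (1.1). In §6 we show that the Hilbert space structure is essential.

# 2 A determinant formulation of the inexact greedy algorithm

If $s_j>0$, then (1.6) implies $\hat f_j\notin V_j$. Let $g_j$ be a unit vector in $V_{j+1}$ orthogonal to $V_j$. We use the algorithm only through two properties.

**P1:** $\gamma\sigma_j\le s_j\le\sigma_j$, and $\sigma_j$ is nonincreasing.

**P2:** $\operatorname{dist}(f_j,V_{j+1})\le\delta_js_j$, or equivalently $|\langle f_j,g_j\rangle|\ge\beta_js_j$.

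We also need an elementary fact. If $Q'\le Q$ are positive definite quadratic forms on a finite dimensional Euclidean space, then

$$\frac{\det Q'}{\det Q}\le\frac{Q'(x)}{Q(x)},\qquad x\ne0.\tag{2.1}$$

Indeed, the eigenvalues of $Q'$ relative to $Q$ lie in $(0,1]$, so their product is at most the smallest of them.

The first lemma compares $t_n$ with the determinant of any competitor in (1.7). It will be important that $t_n$ and $\ln(1/\det T)$ appear with the same coefficient.

**Lemma 2.1** *Suppose that $s_0,\dots,s_{n-1}>0$. Let $T\in\mathcal T$ be positive definite, and let $\|Tf\|\le\varepsilon$ for all $f\in\mathcal F$, where $\varepsilon>0$. Then*

$$t_n\le\ln\frac1{\det T}+\varepsilon\sum_{j=0}^{n-1}\frac{\beta_j}{\delta_js_j}.$$

**Proof:** Put $\lambda_j:=\varepsilon\delta_js_j/\beta_j$, and define on $\mathbb R^n$ the forms

$$Q_k(x):=\Big\|(I-P_k)\sum_{j<n}x_jf_j\Big\|^2+\sum_{j<n}\lambda_jx_j^2,\qquad k=0,\dots,n.$$

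They decrease with $k$. Applying (2.1) to the $k$-th coordinate vector and using **P2**, we get

$$\frac{\det Q_{k+1}}{\det Q_k}\le\frac{\delta_k^2s_k^2+\lambda_k}{s_k^2+\lambda_k}=\delta_k^2+\frac{\beta_k^2\lambda_k}{s_k^2+\lambda_k}\le\delta_k^2\exp\Big(\frac{\beta_k^2\lambda_k}{\delta_k^2s_k^2}\Big).\tag{2.2}$$

Clearly $\det Q_n\ge\prod_j\lambda_j$. By Sylvester's determinant identity, $\det Q_0=\det(I+K)\prod_j\lambda_j$, where $Kv:=\sum_j\lambda_j^{-1}\langle v,f_j\rangle f_j$. Multiplying the inequalities (2.2) therefore gives

$$2t_n\le\ln\det(I+K)+\sum_{j<n}\frac{\beta_j^2\lambda_j}{\delta_j^2s_j^2}.\tag{2.3}$$

Since $T^2\le I$, we also have

$$(\det T)^2\det(I+K)=\det(T^2+TKT)\le\det(I+TKT)\le e^{\operatorname{tr}(TKT)}\le\exp\Big(\sum_{j<n}\frac{\varepsilon^2}{\lambda_j}\Big).\tag{2.4}$$

By the choice of $\lambda_j$, the sums in (2.3) and (2.4) both equal $\varepsilon\sum_j\beta_j/(\delta_js_j)$. Combining the two estimates proves the lemma. $\square$

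The second lemma limits the time that the algorithm can spend at one error level.

**Lemma 2.2** *Let $k\le l$ be such that $\sigma_l\ge\sigma_k/2>0$, and suppose that $d_m<\gamma\beta_j\sigma_k/4$ for $j=k,\dots,l$. Then*

$$\sum_{j=k}^{l}\beta_j^2\le13\,m\ln(1+4\gamma^{-2}).$$

**Proof:** By **P1**, we have $s_j\ge\gamma\sigma_k/2$ for $k\le j\le l$. Hence there is a space $Y_0$ of dimension at most $m$ with $\operatorname{dist}(f_j,Y_0)\le\beta_js_j/2$ for these $j$. Put $Y:=(I-P_k)Y_0$ and $h_j:=(I-P_k)f_j$, and let $y_j$ be the orthogonal projection of $h_j$ onto $Y$. Then

$$\|y_j\|\le\sigma_k\le 2s_j/\gamma,\qquad\|h_j-y_j\|\le\beta_js_j/2.$$

Since $V_k\subset V_j$, we have $\langle h_j,g_j\rangle=\langle f_j,g_j\rangle$ and $\|(I-P_j)h_j\|=s_j$. Together with **P2**, this gives

$$|\langle y_j,g_j\rangle|\ge\beta_js_j/2,\qquad\|(I-P_j)y_j\|\le3s_j/2.$$

Consider on $Y$ the forms

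$$Q_j(y):=\|(I-P_j)y\|^2+\tfrac{\gamma^2}{4}\|y\|^2,\qquad j=k,\dots,l+1.$$

For $j\le l$, they satisfy $Q_{j+1}(y)=Q_j(y)-\langle y,g_j\rangle^2$ and $Q_j(y_j)\le13s_j^2/4$. Thus (2.1), applied to $y_j$, yields

$$\frac{\det Q_{j+1}}{\det Q_j}\le1-\frac{\beta_j^2}{13}\le e^{-\beta_j^2/13}.$$

On the other hand, $Q_k\le(1+4\gamma^{-2})Q_{l+1}$, so that $\det Q_k/\det Q_{l+1}\le(1+4\gamma^{-2})^m$. The lemma follows by taking logarithms. $\square$

# 3 Direct comparison between $\sigma_n(\mathcal F)$ and $w_t(\mathcal F)$

## 3.1 The upper bound

**Theorem 3.1** *For every compact set $\mathcal F\subset\mathcal H$, every run of the inexact greedy algorithm and every $n\ge1$,*

$$\sigma_n(\mathcal F)\le C\,w_{t_n}(\mathcal F),\qquad C:=\frac{71\ln(1+4\gamma^{-2})}{\gamma\,\min_{j<n}\delta_j\beta_j}.\tag{3.1}$$

**Proof:** Write $b:=\min_{j<n}\delta_j\beta_j$ and $L:=\ln(1+4\gamma^{-2})>1$. Suppose that (3.1) fails. Then there are $\varepsilon>0$ and a positive definite $T\in\mathcal T$ with

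$$\det T\ge e^{-t_n},\qquad\max_{f\in\mathcal F}\|Tf\|\le\varepsilon,\qquad\sigma_n>C\varepsilon.$$

Let $m$ be the number of eigenvalues of $T$ below $1/e$, counted with multiplicity. Define $T'\in\mathcal T$ by replacing each eigenvalue $\tau$ of $T$ with $\min\{e\tau,1\}$. Then

$$\det T'\ge e^{m-t_n},\qquad\max_{f\in\mathcal F}\|T'f\|\le e\varepsilon,\qquad\operatorname{rank}(I-T')=m.$$

We use $T'$ twice. First, (1.8) gives

$$d_m\le e\varepsilon<e\sigma_n/C<\gamma b\sigma_n/4.\tag{3.2}$$

In particular $m\ge1$, since $d_0=\sigma_0\ge\sigma_n$. Second, we apply Lemma 2.1 to $T'$. The term $t_n$ cancels, and **P1** leaves

$$m\le e\varepsilon\sum_{j<n}\frac{\beta_j}{\delta_js_j}\le\frac{e\varepsilon}{\gamma b}\sum_{j<n}\frac{\beta_j^2}{\sigma_j}.\tag{3.3}$$

Split $\{0,\dots,n-1\}$ into the sets

$$J_i:=\{j<n:\ 2^i\sigma_n\le\sigma_j<2^{i+1}\sigma_n\},\qquad i\ge0.$$

Each nonempty $J_i$ is an interval of integers to which Lemma 2.2 applies, by (3.2). Hence

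$$\sum_{j<n}\frac{\beta_j^2}{\sigma_j}\le\sum_{i\ge0}\frac{13mL}{2^i\sigma_n}=\frac{26mL}{\sigma_n}.$$

Inserting this into (3.3) and dividing by $m$ gives $\sigma_n\le26eL\varepsilon/(\gamma b)$. Since $26e<71$, this contradicts $\sigma_n>C\varepsilon$. $\square$

## 3.2 A lower bound for arbitrary selections

For the converse, the snapshot errors need room. We assume that $\mathcal F^\perp$ is infinite dimensional, which can always be arranged by enlarging $\mathcal H$.

**Theorem 3.2** *Let $z_0,z_1,\dots$ be an orthonormal sequence in $\mathcal F^\perp$. Let $f_n\in\mathcal F$ and $\delta_n\in(0,1)$ be chosen in any way, not necessarily obeying (1.2), and let the solver return*

$$\hat f_n:=f_n-\delta_n^2(I-P_n)f_n+\delta_n\beta_ns_nz_n.\tag{3.4}$$

*Then (1.6) holds, and $\sigma_n(\mathcal F)\ge w_{t_n}(\mathcal F)$ for every $n$.*

Let $\Pi$ be the orthogonal projector onto $\mathcal F^\perp$, and let $G(v_1,\dots,v_k)$ denote the Gram determinant. We use the following criterion here and again in §5.

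**Lemma 3.3** *If $v_1,\dots,v_k$ is a basis of a space $V$ and*

$$G(\Pi v_1,\dots,\Pi v_k)\ge e^{-2t}\,G(v_1,\dots,v_k),$$

*then $\max_{f\in\mathcal F}\operatorname{dist}(f,V)\ge w_t(\mathcal F)$.*

**Proof:** The hypothesis does not depend on the basis, so we take the basis orthonormal. Put $v_i':=(I-\Pi)v_i$, and define $T\ge0$ by

$$T^2x:=x-\sum_i\langle x,v_i'\rangle v_i'.$$

Bessel's inequality gives $0\le T^2\le I$, so $T\in\mathcal T$. For $f\in\mathcal F$ we have $\langle f,v_i'\rangle=\langle f,v_i\rangle$, and hence $\|Tf\|=\operatorname{dist}(f,V)$. Finally, Sylvester's identity gives

$$(\det T)^2=\det\big(\langle v_i,v_j\rangle-\langle v_i',v_j'\rangle\big)_{i,j}=G(\Pi v_1,\dots,\Pi v_k)\ge e^{-2t}.\qquad\square$$

**Proof of Theorem 3.2:** By induction, $V_j\subset\operatorname{span}(\mathcal F\cup\{z_0,\dots,z_{j-1}\})$. Thus $z_j$ is orthogonal to $V_j$ and to $f_j$, and

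$$\|f_j-\hat f_j\|^2=(\delta_j^4+\delta_j^2\beta_j^2)s_j^2=\delta_j^2s_j^2.$$

If $s_j=0$, the space does not change. Otherwise the new orthonormal vector is

$$g_j=\beta_js_j^{-1}(I-P_j)f_j+\delta_jz_j,$$

and so $\Pi g_j\in\delta_jz_j+\operatorname{span}\{z_0,\dots,z_{j-1}\}$. Each $\Pi g_j$ therefore has distance at least $\delta_j$ from the span of its predecessors. The Gram determinant of those with $j<n$ is at least $\prod_{j<n}\delta_j^2=e^{-2t_n}$, and Lemma 3.3 applies. $\square$

**Remark 3.4** Theorem 3.2 allows the tolerances to be chosen adaptively as well. Suppose that a snapshot with tolerance $\delta_j$ is charged $\ln(1/\delta_j)$, as is natural for a linearly convergent solver. Then no strategy of total cost at most $n\ell$ has a guarantee better, by more than the factor $C$, than $n$ greedy steps with the constant tolerance $\delta$. This includes strategies that compute a few snapshots very accurately.

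## 3.3 The size of the constant

From now on $\delta_j=\delta$ and $\beta_j=\beta$ for all $j$, and $C$ denotes the corresponding constant in (3.1). It is unbounded both as $\delta\to0$ and as $\delta\to1$. Both effects are necessary, with the stated order.

**Proposition 3.5** *If $\sigma_n\le C_*w_{n\ell}$ holds for all compact subsets of $\ell_2$, all runs and all $n$, then $C_*\ge(\sqrt2\,\gamma\delta\beta)^{-1}$.*

**Proof:** Let $(e_j)_{j\ge0}$ be the standard basis. For $\mathcal F=\{e_0,\gamma e_1,\dots,\gamma e_n\}$, the algorithm may select $\gamma e_1,\dots,\gamma e_n$ and receive them exactly, so that $\sigma_n=1$. Put $\varepsilon:=(\gamma\delta)^{n/(n+1)}$, which is at most $\gamma$ for large $n$. The operator that multiplies $e_0$ by $\varepsilon$ and $e_1,\dots,e_n$ by $\varepsilon/\gamma$ has determinant $\delta^n$. Hence $w_{n\ell}\le\varepsilon$, and letting $n\to\infty$ gives $C_*\ge1/(\gamma\delta)$.

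Next let $\mathcal F$ consist of $e_0$ and the vectors $\gamma(\delta e_0+\beta e_j)$, $1\le j\le n$. The algorithm may select the latter in order and receive $\gamma\beta e_j$, so again $\sigma_n=1$. Multiplying $e_0$ by $\delta^n$ shows that $w_{n\ell}\le\delta^n+\gamma\beta$. Hence $C_*\ge1/(\gamma\beta)$. It remains to note that $\max\{\delta,\beta\}\ge1/\sqrt2$. $\square$

# 4 Convergence estimates

## 4.1 Comparison with Kolmogorov widths

To obtain rates, we compare $w_t$ with

$$\omega_t:=\sup_{k\ge1}\big(e^{-t}d_0d_1\cdots d_{k-1}\big)^{1/k}.$$

This is the expression that describes the entropy numbers of diagonal operators in [6]. With $\ln_+:=\max\{\ln,0\}$, the monotonicity of $d_j$ gives, for $\varepsilon>0$,

$$\omega_t\le\varepsilon\iff\sum_{j\ge0}\ln_+(d_j/\varepsilon)\le t.\tag{4.1}$$

**Lemma 4.1** *For $t\ge0$ and $0<\eta<1$, we have $\omega_t\le w_t\le2\eta^{-1/2}\omega_{(1-\eta)t}$.*

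**Proof:** Let $T\in\mathcal T$ be positive definite with $\det T\ge e^{-t}$ and $\|Tf\|\le\varepsilon$ on $\mathcal F$. List its eigenvalues below one as $\tau_0\le\tau_1\le\cdots$, and continue the list by ones. Approximation from the span of the eigenvectors for $\tau_0,\dots,\tau_{j-1}$ shows that $\tau_jd_j\le\varepsilon$. Hence $d_0\cdots d_{k-1}\le\varepsilon^ke^t$, which proves the first inequality.

For the second, assume $\mathcal F\ne\{0\}$, and put $\varepsilon:=\omega_{(1-\eta)t}>0$ and $\theta:=\sqrt\eta/2$. For $1<\lambda<1/\theta$, define $\tau\in(0,1)$ by

$$\tau^2+(1-\tau^2)\theta^2=\lambda^{-2}.$$

As $\lambda\to1$, the ratio $\ln(1/\tau)/\ln\lambda$ tends to $1/(1-\theta^2)$. We fix $\lambda$ so that this ratio is at most $1/(1-\eta)$. Let $m_i$ be the number of $j$ with $d_j\ge\lambda^i\varepsilon$, so that $d_{m_i}<\lambda^i\varepsilon$.

Suppose that $i\ge1$ and that $T\in\mathcal T$ satisfies $\|Tf\|\le\lambda^i\varepsilon/\theta$ on $\mathcal F$. Since $T$ is a contraction, there is a space $Y$ of dimension at most $m_i$ with $\operatorname{dist}(Tf,Y)\le\lambda^i\varepsilon$ on $\mathcal F$. Let $R$ act as multiplication by $\tau$ on $Y$ and as the identity on $Y^\perp$. Then $RT\in\mathcal T$, $\det R\ge\tau^{m_i}$, and

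$$\|RTf\|^2=\tau^2\|Tf\|^2+(1-\tau^2)\operatorname{dist}(Tf,Y)^2\le(\lambda^{i-1}\varepsilon/\theta)^2.$$

Start with $T=I$ and a large $i$, and repeat this step. We arrive at an operator $T\in\mathcal T$ with $\|Tf\|\le\varepsilon/\theta$ on $\mathcal F$. By (4.1), it satisfies

$$\ln\frac1{|\det T|}\le\ln(1/\tau)\sum_{i\ge1}m_i\le\frac{\ln(1/\tau)}{\ln\lambda}\sum_{j\ge0}\ln_+(d_j/\varepsilon)\le t.\qquad\square$$

## 4.2 Polynomial decay

The next result identifies the sets for which inexactness costs only a constant factor.

**Theorem 4.2** *The following statements hold.*

*(i) If $d_n\le M(n+1)^{-\alpha}$ for all $n\ge0$, with $M,\alpha>0$, then every run satisfies*

$$\sigma_n\le3C(2\alpha/\ell)^\alpha Mn^{-\alpha},\qquad n\ge1.$$

*(ii) If there is a constant $K$ with $d_n\le Kd_{2n+1}$ for all $n\ge0$, then there is a constant $C'$ such that $\sigma_n\le C'd_n$ for all runs and all $n$. The converse holds when $\mathcal F^\perp$ is infinite dimensional.*

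**Proof:** Theorem 3.1 and Lemma 4.1 with $\eta=1/2$ give $\sigma_n\le3C\omega_{n\ell/2}$. Under the hypothesis of (i), the inequality $k!\ge(k/e)^k$ yields

$$\big(e^{-t}d_0\cdots d_{k-1}\big)^{1/k}\le Me^{-t/k}(e/k)^\alpha\le M(\alpha/t)^\alpha,\tag{4.2}$$

since the middle expression is largest at $k=t/\alpha$. This proves (i).

For (ii), we may assume $K\ge2$. Put $\alpha:=\log_2K$ and fix $n\ge1$. Iterating the hypothesis gives $d_j\le M(j+1)^{-\alpha}$ for $j\le n$, with $M:=K(n+1)^\alpha d_n$. Thus (4.2) holds for $k\le n+1$. For larger $k$, the additional factors are at most $d_n$. Hence

$$\omega_{n\ell/2}\le\max\{1,K(4\alpha/\ell)^\alpha\}\,d_n.$$

Conversely, suppose that $\sigma_n\le C'd_n$ for a run with the solver (3.4). Taking $k=n+1$ in the definition of $\omega_t$, we obtain

$$C'd_{2n+1}\ge\sigma_{2n+1}\ge\omega_{(2n+1)\ell}\ge\delta^2d_n.\qquad\square$$

## 4.3 Exponential decay

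**Theorem 4.3** *Let $M,a,\alpha>0$, and put*

$$c_*:=a^{\frac1{\alpha+1}}\Big(\frac{\alpha+1}{\alpha}\ln\frac1\delta\Big)^{\frac\alpha{\alpha+1}}.$$

*(i) If $d_n\le Me^{-an^\alpha}$ for all $n\ge0$, then for each $0<c<c_*$ every run satisfies*

$$\sigma_n\le C'Me^{-cn^{\alpha/(\alpha+1)}},\qquad n\ge0,$$

*where $C'$ depends only on $c,a,\alpha,\gamma,\delta$.*

*(ii) If $d_n\ge Me^{-an^\alpha}$ for all $n\ge0$ and $\mathcal F^\perp$ is infinite dimensional, then with the solver (3.4) every selection rule gives*

$$\sigma_n\ge Me^{-c_*n^{\alpha/(\alpha+1)}},\qquad n\ge0.$$

**Proof:** For $x\ge0$, let

$$\Phi(x):=\int_0^\infty(x-au^\alpha)_+\,du=\frac{\alpha}{\alpha+1}\,a^{-1/\alpha}x^{1+1/\alpha}.$$

Then $\Phi(c_*n^{\alpha/(\alpha+1)})=n\ell$, and

$$\Phi(x)\le\sum_{j\ge0}(x-aj^\alpha)_+\le x+\Phi(x).\tag{4.3}$$

For (i), choose $\eta>0$ with $(c/c_*)^{1+1/\alpha}<1-\eta$, and put $x:=cn^{\alpha/(\alpha+1)}$. For large $n$ we have $x+\Phi(x)\le(1-\eta)n\ell$. By (4.1) and (4.3), this gives $\omega_{(1-\eta)n\ell}\le Me^{-x}$, and we apply Lemma 4.1 and Theorem 3.1. The remaining values of $n$ are covered by $\sigma_n\le M$.

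For (ii), write $\omega_{n\ell}=Me^{-x}$. If $x>0$, then (4.1) and (4.3) give $\Phi(x)\le n\ell$. So $x\le c_*n^{\alpha/(\alpha+1)}$ in all cases, and the claim follows from $\sigma_n\ge w_{n\ell}\ge\omega_{n\ell}$. $\square$

## 4.4 Relation to earlier estimates

Up to the values of the constants, Theorem 3.1 contains the estimates (1.4) and (1.5), and it also covers absolute errors.

**Remark 4.4** Exact snapshots satisfy (1.6) for every $\delta$. Shrinking a nearly optimal $n$-dimensional space by the factor $\delta^2$ gives $w_{2n\ell}\le d_n+\delta^2d_0$. If $d_n>0$, the choice $\delta=\frac12\sqrt{d_n/d_0}$ in (3.1) yields $\sigma_{2n}\le C_\gamma\sqrt{d_0d_n}$, which is (1.4). If $d_n=0$, let $\delta\to0$.

**Remark 4.5** The bound (1.5) remains true for inexact snapshots whenever $\delta<1/2$. We use the volume argument of [9]. The symmetric convex hull of the first $k$ exact greedy elements, with $\gamma=1$, has $k$-dimensional volume at least $2^kd_0\cdots d_{k-1}/k!$. Covering it by $2^n$ balls gives

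$$(2^{-n}d_0\cdots d_{k-1})^{1/k}\le c_0\sqrt k\,\varepsilon_n(\operatorname{co}\mathcal F),$$

with an absolute constant $c_0$. Use this for $k\le n$, and note that $(d_0\cdots d_{k-1})^{1/k}$ is nonincreasing in $k$. It follows that $\omega_{n\ln2}\le2c_0\sqrt n\,\varepsilon_n(\operatorname{co}\mathcal F)$. Now apply Theorem 3.1 and Lemma 4.1 with $(1-\eta)\ell=\ln2$.

**Remark 4.6** Suppose, as in [2, §3.3], that $\|f_j-\hat f_j\|\le\varepsilon$ for all $j$. If $\sigma_n>\varepsilon/(\gamma\delta)$, then (1.6) holds for all $j<n$. Hence, for every $\delta\in(0,1)$ and without any decay assumption,

$$\sigma_n\le\max\{Cw_{n\ell},\ \varepsilon/(\gamma\delta)\}.$$

# 5 A greedy algorithm without snapshots

We return to (1.1) and put $\kappa:=a_+/a_-$. Let $u_{\mu,n}$ be the Galerkin solution in $V_n$, and let

$$r_{\mu,n}:=b_\mu-A_\mu u_{\mu,n}.$$

In variational language, this is the Riesz representative of the residual, whose norm is the standard error surrogate. The usual algorithm maximizes this norm and then solves (1.1) at the maximizer. The *residual greedy algorithm* omits the solve:

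$$\mu_n\in\operatorname*{argmax}_{\mu\in D}\|r_{\mu,n}\|,\qquad V_{n+1}:=V_n+\operatorname{span}\{r_{\mu_n,n}\}.\tag{5.1}$$

It needs Riesz representatives for the fixed inner product of $\mathcal H$, as the surrogate does, but it never applies $A_\mu^{-1}$. For a single parameter it is the conjugate gradient method. Enrichment by residuals is an established idea; see for example [8] for matrix equations and [10] for reduced bases generated by Krylov iterations. Our contribution is its comparison with the widths of the solution set.

**Theorem 5.1** *The spaces (5.1) form a run of the inexact greedy algorithm on $\mathcal F=\{u_\mu:\mu\in D\}$, with*

$$\gamma=\frac1\kappa,\qquad\delta=\frac{\kappa-1}{\kappa+1}.$$

*Consequently, they satisfy all the upper bounds of Theorems 3.1, 4.2 and 4.3. In particular, $d_n=O(n^{-\alpha})$ implies $\sigma_n=O(n^{-\alpha})$.*

**Proof:** Fix $\mu$, and write $A:=A_\mu$, $y:=u_\mu-u_{\mu,n}$ and $r:=Ay=r_{\mu,n}$. Then $\|r\|\ge a_-\|y\|\ge a_-\operatorname{dist}(u_\mu,V_n)$. Since the Galerkin solution minimizes the energy error, we also have

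$$\|r\|^2\le a_+\langle Ay,y\rangle\le a_+^2\operatorname{dist}(u_\mu,V_n)^2.$$

Thus $f_n:=u_{\mu_n}$ satisfies (1.2) with $\gamma=1/\kappa$.

Now let $\mu=\mu_n$. The case $r=0$ is trivial. Otherwise, $(A-a_-I)(a_+I-A)\ge0$ gives the Kantorovich inequality

$$(a_++a_-)\langle Ay,y\rangle\ge\|Ay\|^2+a_+a_-\|y\|^2\ge2\sqrt{a_+a_-}\,\|r\|\,\|y\|.$$

Galerkin orthogonality says that $g_n:=r/\|r\|$ is orthogonal to $V_n$. Therefore

$$\langle f_n,g_n\rangle=\langle y,g_n\rangle\ge\frac{2\sqrt\kappa}{\kappa+1}\|y\|\ge\beta s_n.$$

Hence $\hat f_n:=P_{n+1}f_n$ satisfies (1.6), and together with $V_n$ it spans $V_{n+1}$. $\square$

The loss for exponential rates is not an artifact of the solver (3.4), since it also occurs for (5.1). The following example is a block variant of the tridiagonal examples used in lower bounds for gradient methods [11, §2.1].

**Proposition 5.2** *Let $\mathcal F$ be compact with $\mathcal F^\perp$ infinite dimensional. Let $\kappa>1$ and $\rho:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There is a family (1.1) with $a_+/a_-=\kappa$ and solution set $\mathcal F$ for which the spaces (5.1) satisfy $\sigma_n\ge w_{n\ln(1/\rho)}$ for all $n$. This remains true for any other choice of the parameters $\mu_n$.*

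**Proof:** Let $S$ be an isometry of $\mathcal H$ onto $\mathcal F^\perp$. Then $SS^*=\Pi$ and $\mathcal F\subset\mathcal H_0:=\ker S^*$. Put

$$E:=\Pi+\sqrt{1-\rho^2}\,(I-\Pi),\qquad B:=E-\rho S=E(I-\rho S).$$

The operator $B$ is invertible, and multiplying out gives

$$B^*B=(I-\rho S)(I-\rho S^*),\qquad\Pi B=S(S^*-\rho I).\tag{5.2}$$

Hence $A:=BB^*$ has its spectrum in $[(1-\rho)^2,(1+\rho)^2]$, and the ratio of these endpoints is $\kappa$. Take $D:=\mathcal F$, $A_\mu:=A$ and $b_\mu:=A\mu$.

Put $X_n:=B^{-1}V_n$ and $W_n:=\mathcal H_0+SX_n$. Note that $EW_n\subset W_n$ and $S^*W_n=X_n$. Suppose that $X_n\subset W_n$, as is true for $n=0$. Then $V_n=(E-\rho S)X_n\subset W_n$. The next residual has the form $Bx$ with

$$x=(E-\rho S^*)(f-v),\qquad f\in\mathcal F,\ v\in V_n,$$

and so $x\in W_n$. It follows that $X_{n+1}\subset W_n\subset W_{n+1}$, which continues the induction, and that $S^*X_{n+1}\subset X_n$.

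Thus $S^*$ restricts to a nilpotent operator $N$ on $X_n$. Let $x_1,\dots,x_k$, with $k\le n$, be an orthonormal basis of $X_n$. By (5.2),

$$G(Bx_1,\dots,Bx_k)=\det(I-\rho N)^2=1,\qquad G(\Pi Bx_1,\dots,\Pi Bx_k)=\det(N-\rho I)^2=\rho^{2k}\ge\rho^{2n}.$$

Lemma 3.3 completes the proof. $\square$

By the proof of Theorem 4.3(ii), the power $\alpha/(\alpha+1)$ is therefore sharp for (5.1) over the class (1.1). Since $\rho<\delta$, these results do not determine the best constant in the exponent for this particular algorithm.

# 6 The role of the Hilbert space structure

Conditions (1.2) and (1.6) make sense in any Banach space. With exact snapshots, $d_n=O(n^{-\alpha})$ then implies $\sigma_n=O(n^{-\alpha+1/2+\eta})$ for every $\eta>0$, by [5, Corollary 4.2]. With inexact snapshots, no polynomial rate survives in general, however small the fixed tolerance is.

**Theorem 6.1** *Let $\alpha>0$ and $0<\delta<1$.*

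*(i) If $\mathcal F$ is a compact subset of a Banach space with $d_n\le M(n+1)^{-\alpha}$ for all $n\ge0$, then every run satisfies*

$$\sigma_n\le C'M(\ln(n+1))^{-\alpha},\qquad n\ge1,$$

*where $C'$ depends only on $\alpha,\gamma,\delta$.*

*(ii) There are a compact set $\mathcal F\subset c_0$ with $d_n\le2^\alpha(n+1)^{-\alpha}$ for all $n\ge0$, and a run with $\gamma=1$, such that*

$$\sigma_n\ge(\delta^2/8)^\alpha(\ln(n+1))^{-\alpha},\qquad n\ge1.$$

**Proof:** For (i), we use Carl's inequality [4] in the form stated in [9, Lemma 2.2]:

$$\varepsilon_k(\mathcal F)\le C_\alpha k^{-\alpha}\max_{1\le i\le k}i^\alpha d_{i-1}.$$

It implies that, for $0<\eta\le M$, a subset of $\mathcal F$ with mutual distances at least $\eta$ has at most $\exp(C_\alpha'(M/\eta)^{1/\alpha})$ elements.

Assume that $\sigma_n>0$, and put $\lambda:=(1+\delta)/(2\delta)$. The numbers $s_0,\dots,s_n$ lie in $[\gamma\sigma_n,M]$. This interval is covered by at most $1+\log_\lambda(M/(\gamma\sigma_n))$ intervals $[s,\lambda s)$ with $s\ge\gamma\sigma_n$. If $i<j$ and $s_i,s_j$ lie in the same one, then

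$$\|f_j-f_i\|\ge\|f_j-\hat f_i\|-\delta s_i\ge s-\delta\lambda s\ge(1-\delta)\gamma\sigma_n/2.$$

Counting the indices in each interval, and using $\sigma_n\le M$, we find $\ln(n+1)\le C''(M/\sigma_n)^{1/\alpha}$ with $C''=C''(\alpha,\gamma,\delta)$. This proves (i).

For (ii), put $N_k:=\lfloor\exp(\delta^22^k/4)\rfloor$ for $k\ge0$. There are unit vectors $x_{k,1},\dots,x_{k,N_k}\in\mathbb R^{2^k}$ with $|\langle x_{k,i},x_{k,j}\rangle|\le\delta$ for $i\ne j$. Indeed, by Hoeffding's inequality, a pair of independent normalized random sign vectors violates this bound with probability at most $2\exp(-\delta^22^k/2)$, and there are fewer than $N_k^2/2$ pairs.

Index the standard basis of $c_0$ as $e_{k,j}$, with $k\ge0$ and $1\le j\le N_k$. Let $\mathcal F$ consist of $0$ and the vectors

$$f_{k,i}:=2^{-k\alpha}\sum_{j=1}^{N_k}\langle x_{k,i},x_{k,j}\rangle\,e_{k,j}.$$

Since $\|f_{k,i}\|=2^{-k\alpha}$, this set is compact. The vectors with first index below $k$ span a space of dimension at most $2^k-1$. Hence $d_{2^k-1}\le2^{-k\alpha}$, which gives the stated bound on the widths.

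Select the $f_{k,i}$ in lexicographic order, and return $\hat f_{k,i}:=2^{-k\alpha}e_{k,i}$. When $f_{k,i}$ is selected, the current space is spanned by all earlier coordinate vectors. The distance of $f_{k,i}$ from this space is $2^{-k\alpha}$, which is the largest distance in $\mathcal F$. Moreover, $\|f_{k,i}-\hat f_{k,i}\|\le\delta2^{-k\alpha}$. We thus have a run with $\gamma=1$, and it satisfies $\sigma_n\ge2^{-k\alpha}$ whenever $n<N_k$.

Given $n\ge1$, take the least $k$ with $2^k\ge4\delta^{-2}\ln(n+1)$. Then $N_k\ge n+1$ and $2^k\le8\delta^{-2}\ln(n+1)$, which proves (ii). $\square$
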